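\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lm}{\sc Lemma}
\newtheorem{prop}{\sc Proposition}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{tm}{\sc Theorem}
\newtheorem{df}{\sc Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\begin{document}

\title{\large\bf Border's Inequalities in Convex Order for Independent Beliefs,\\ and the Sharp $L^2$ Doob Inequality for Independent Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a game of chance with one winner, each player sees her own hand and assesses her own chance of winning. Border's inequalities restrict the first moments of these beliefs. We show that, for independent beliefs, the inequalities hold in convex order. If each player buys a bet on herself at her own fair price, with independent standard exponential stakes, then the total price is dominated in convex order by the total payout. The bound is attained for every number of players and all ex ante odds, and exactly by the beliefs of serial games. For arbitrary nonnegative prizes, with exponential or unit stakes, we find the least upper bound over all numbers of independent players, given the distribution of the total prize. As an application we obtain the best constant in Doob's $L^2$ maximal inequality for $n$ independent $\sigma$-algebras:
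$\E\max_i \E[g\,|\,\mathcal F_i]^2\le \E g^2/(1-(1-1/n)^n)$.
\end{abstract}

\section{Introduction}

Three players each roll a die behind a screen. Player 1 wins if she rolls at most two. Failing that, player 2 wins if she rolls at most three, and otherwise player 3 wins. Each player looks at her own die and assesses her own chance of winning. The three assessments concern disjoint and exhaustive events, yet their sum can be as low as $1/3$ and as high as $2$. Could another rule, or other dice, make the assessments more erratic than this?

Lang (2023) asked how contradictory such opinions can be. He showed that their feasible joint distributions are described by a belief-based form of the inequalities of Border (1991). This infinite family of first-moment constraints decides whether a given distribution is feasible. It does not say which feasible distributions are the most dispersed, or what they look like. We answer these questions for independent beliefs.

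Formally, there are $n$ players and a random winner $W$. Player $i$ holds a hand $t_i$ and has the belief $x_i=\PP(W=i\,|\,t_i)$. Let $\xi,\xi_1,\dots,\xi_n$ be independent standard exponential variables, independent of the game. Our main result says that if the beliefs are independent, then
\begin{equation}\label{eq:intro}
\xi_1x_1+\dots+\xi_nx_n\ \cx\ \xi ,
\end{equation}
where $\cx$ is the convex order. A version with testing sets has Lang's inequalities as its first moment. The two sides of \eqref{eq:intro} have the same distribution exactly when the beliefs are those of a \emph{serial} game, in which the players get their chances one after another. So the dice game above is extremal, and there is an extremal game for every $n$ and all ex ante odds.

We give three interpretations. The first is a quantitative agreement theorem: the sum of independent beliefs has variance at most $\frac12(1-\sum_ip_i^2)$, where $p_i=\PP(W=i)$. The second is a hierarchy of Border inequalities, one for each moment. The third compares a bookmaker's receipts with his payout. It also explains the exponential distribution, which is the least dispersed distribution of stakes for which the comparison can hold.

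We then let the players receive arbitrary nonnegative prizes. For every distribution of the total prize, we identify the least upper bound in convex order for the sum of their interim expected prizes, with or without exponential stakes. The bound is taken over games with independent hands and any number of players. It is an explicit sum over a Poisson process.

These results about disjoint events also bound beliefs about a \emph{common} state, because the most optimistic agent can be treated as the winner of a game. For a square-integrable $g$ and independent $\sigma$-algebras $\mathcal F_1,\dots,\mathcal F_n$, we deduce from \eqref{eq:intro} that
\[
\E\max_{i}\E[g\,|\,\mathcal F_i]^2\ \le\ \frac{\E g^2}{1-(1-1/n)^n},
\]
with equality attained for every $n$. Thus $e/(e-1)$ plays the role for independent information that Doob's constant $4$ plays for nested information. For other exponents we obtain an exact variational formula for the best constant that is uniform in $n$, though not a closed form.

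Section 2 contains the model and the main result. Section 3 treats general prizes, and Section 4 a common state. Section 5 shows what changes under correlation. Section 6 discusses earlier work. Proofs not given in the text are in the Appendix.

\section{A Dice Game Model}

Let $N=\{1,\dots,n\}$, $n\ge2$. A \emph{game} consists of hands $t_1,\dots,t_n$ and a winner $W\in N$, all defined on one probability space. The hands take values in arbitrary measurable spaces. The winner may depend on all hands and on further randomness. Put
\[
x_i=\PP(W=i\,|\,t_i),\qquad p_i=\E x_i,\qquad S=\sum_{i\in N}x_i .
\]
By Theorem 1 of Lang (2023), a distribution of $(x_1,\dots,x_n)$ on $[0,1]^n$ arises from a game if and only if $\sum_ip_i=1$ and
\begin{equation}\label{eq:border}
\sum_{i\in N}\E\big[x_i\one\{x_i\in C_i\}\big]\le \PP(x_i\in C_i\text{ for some }i)
\end{equation}
for all Borel sets $C_i\subseteq[0,1]$. He calls these conditions the Border$^*$ inequalities.

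Independent hands give independent beliefs. Conversely, $x_i=\PP(W=i\,|\,x_i)$, so we may replace each hand by the belief it induces. A game with independent beliefs can therefore be taken to have independent hands.

\begin{df}
Let $p_1,\dots,p_n$ be positive with sum one. Put $z_i=p_i+\dots+p_n$ and $z_{n+1}=0$. In the \emph{serial game} with odds $p$, the hands are independent Bernoulli variables $B_i$ with means $p_i/z_i$, and the first player with $B_i=1$ wins. A game obtained from this one by relabeling the players, or by adding players who never win, is also called serial.
\end{df}

In the serial game $B_n=1$, player $i$ wins with probability $p_i$, and $x_i=z_iB_i$. In auction language, it is a sequence of take-it-or-leave-it offers.

For integrable variables, $X\cx Y$ means that $\E\varphi(X)\le\E\varphi(Y)$ for every convex $\varphi$. It suffices to test Lipschitz convex functions, so the order passes to $L^1$ limits. It is preserved by mixing, and by adding or multiplying by an independent variable. A variable with values in $[a,b]$ is dominated by the variable with values in $\{a,b\}$ and the same mean. See Shaked and Shanthikumar (2007, Section 3.A).

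Throughout, $\xi,\xi',\xi_1,\xi_2,\dots$ are standard exponential variables, independent of each other and of everything else. If $B$ is Bernoulli with mean $\beta$, then
\begin{equation}\label{eq:laplace}
\E e^{-\theta\xi B}=\frac{1+(1-\beta)\theta}{1+\theta}\qquad(\theta>-1).
\end{equation}
In particular, the beliefs of the serial game satisfy
\begin{equation}\label{eq:serial}
\E e^{-\theta\xi_ix_i}=\E\frac1{1+\theta x_i}=\frac{1+\theta z_{i+1}}{1+\theta z_i}\qquad(\theta>-1).
\end{equation}

\subsection{Main Result}

\begin{tm}\label{tm:main}
Consider a game with independent beliefs.

(1) For all Borel sets $C_1,\dots,C_n\subseteq[0,1]$,
\begin{equation}\label{eq:main}
\sum_{i\in N}\xi_i\,x_i\one\{x_i\in C_i\}\ \cx\ \xi_W\one\{x_W\in C_W\}.
\end{equation}
In particular, $\sum_i\xi_ix_i\cx\xi$.

(2) The following are equivalent:
\begin{itemize}
\item[(a)] $\sum_i\xi_ix_i$ is standard exponential;
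\item[(b)] $\Var S=\frac12\big(1-\sum_ip_i^2\big)$;
\item[(c)] the beliefs have the same joint distribution as those of a serial game.
\end{itemize}
\end{tm}

The event on the right of \eqref{eq:main} implies that $x_i\in C_i$ for some $i$. Taking expectations therefore gives \eqref{eq:border}.

The proof of part (1) has two steps. A linearization reduces the problem to games in which the highest hand wins. We then remove the top hand from its owner and give it to a new player who moves first, and show that this increases dispersion. We carry out both steps with general prizes, since Section 3 needs them.

A \emph{prize game} consists of independent hands $t_1,\dots,t_n$ and nonnegative integrable random variables $f_1,\dots,f_n$, the prizes. Its \emph{pot} is $F=\sum_if_i$, and we now write $x_i=\E[f_i\,|\,t_i]$. The \emph{stakes} $\eta_1,\dots,\eta_n$ are either exponential ($\eta_i=\xi_i$ for all $i$) or unit ($\eta_i=1$ for all $i$). The \emph{total price} is
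\[
T=\sum_{i\in N}\eta_ix_i .
\]
A prize game is \emph{ranked} if it has the following form. Each player has finitely many possible hands, all of positive probability. The possible hands of all players are placed in one strict ranking. The holder of the highest dealt hand $H$ receives $v(H)$, where $v\ge0$ is nondecreasing in rank. The other players receive nothing.

\begin{lm}\label{lm:reduce}
Consider a prize game whose pot takes finitely many values, and let $\varphi$ be convex and Lipschitz. Then $\E\varphi(T)$ is at most the supremum of the same quantity over ranked games with the same distribution of the pot.
\end{lm}

\begin{proof}
Coarsen $t_i$ to the cell containing $x_i$ in a finite partition of $[0,\infty)$. This preserves independence and the pot. Along refining partitions that generate the Borel sets, the new conditional expectations converge to $x_i$ in $L^1$. So we may assume that each player has finitely many hands, all of positive probability.

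Let $\varphi'$ be the right derivative, and give each hand of player $i$ the score
\[
a(t_i)=\E[\varphi'(T)\eta_i\,|\,t_i].
\]
Rank all hands so that $a$ is nondecreasing in rank. The probabilities $\PP(H=h)$, listed in increasing rank of $h$, cut $(0,1]$ into consecutive intervals. The hands with empty intervals are at the bottom of the ranking.

A player can use a private coin to split a hand into two hands of adjacent rank and equal score. This divides its interval in any desired proportion and leaves the other intervals unchanged. After finitely many splits, the quantile function of $F$ is constant inside each interval. Let $v(h)$ be its value on the interval of $h$, and give the hands with empty intervals the least value of $F$. We obtain a ranked game whose pot $v(H)$ has the distribution of $F$. Denote its interim prizes by $\tilde x_i$, and put $\tilde T=\sum_i\eta_i\tilde x_i$.

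Since $f_i\ge0$ and $a(H)=\max_ia(t_i)$,
\[
\sum_i\E[a(t_i)x_i]=\sum_i\E[a(t_i)f_i]\le\E[a(H)F]\le\E[a(H)v(H)]=\sum_i\E[a(t_i)\tilde x_i].
\]
The second inequality is the rearrangement inequality, as $a(H)$ and $v(H)$ are comonotone. The coins are independent of the original hands and the stakes, so conditioning on them does not change the scores. By convexity,
\[
\E\varphi(\tilde T)-\E\varphi(T)\ge\E[\varphi'(T)(\tilde T-T)]=\sum_i\E[a(t_i)(\tilde x_i-x_i)]\ge0. \qedhere
\]
\end{proof}

\begin{lm}\label{lm:peel}
In a ranked game, let the top hand have prize $v$ and probability $1-q$, where $0<q<1$. Let $T'$ be the total price in the ranked game obtained by conditioning on the top hand not being dealt. Then
\[
T\ \cx\ v\eta B+qT',
\]
where $\eta$ is a further stake, $B$ is Bernoulli with mean $1-q$, and $\eta,B,T'$ are independent.
\end{lm}

\begin{proof}
Say that the top hand belongs to player 1. Draw all hands from the conditioned game, whose interim prizes we denote by $x_i'$. Then replace player 1's hand by the top hand if $B=1$. This reproduces the original game, and
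\[
x_1=vB+(1-B)x_1',\qquad x_j=qx_j'\quad(j\ne1).
\]
Here $0\le x_1'\le v$, and $B$ is independent of $x'$. The case $v=0$ is trivial, so rescale to $v=1$. After conditioning on $x'$ and $\eta_2,\dots,\eta_n$, it remains to prove that, for every constant $y\in[0,1]$,
\begin{equation}\label{eq:step}
\eta_1Y\ \cx\ \eta B+qy\,\eta_1,\qquad\text{where } Y=B+(1-B)y .
\end{equation}
The variable $Y$ takes values in $[y,1]$ and has mean $1-q+qy$.

With unit stakes, the right side of \eqref{eq:step} has the same mean and takes the two values $qy\le y$ and $1+qy\ge1$. So \eqref{eq:step} holds.

With exponential stakes, let $Y^*$ equal $1$ with probability $\alpha=(1-q)/(1-qy)$, and $qy$ otherwise. It has the same mean as $Y$, so $Y\cx Y^*$ and $\xi_1Y\cx\xi_1Y^*$. Moreover,
\[
\E e^{-\theta\xi_1Y^*}=\frac{\alpha}{1+\theta}+\frac{1-\alpha}{1+qy\theta}
=\frac{1+q\theta}{1+\theta}\cdot\frac1{1+qy\theta}.
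\]
By \eqref{eq:laplace}, this is the Laplace transform of $\xi B+qy\,\xi_1$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
{\bf Part (1).} Take $t_i=x_i$ and the prizes $f_i=\one\{W=i,\ x_i\in C_i\}$. The left side of \eqref{eq:main} is the total price of this prize game with exponential stakes. The pot is Bernoulli with mean $\beta=\PP(x_W\in C_W)$. The right side has the distribution of $\xi B_\beta$, where $B_\beta$ is Bernoulli with mean $\beta$. By Lemma~\ref{lm:reduce}, it is enough to prove $T\cx\xi B_\beta$ for ranked games with such a pot.

We use induction on the total number of possible hands, for all $\beta$ at once. If $\beta=0$, then $T=0$. Otherwise the top hand has prize $1$. Let $1-q$ be its probability. If $q=0$, its owner always wins, so $\beta=1$ and $T$ is standard exponential. This covers the base case, in which every player has one hand.

If $q>0$, the conditioned game has one hand fewer. Its pot is Bernoulli with mean $\beta'$, where $q(1-\beta')=1-\beta$. By Lemma~\ref{lm:peel} and the induction hypothesis,
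\[
T\ \cx\ \xi B+qT'\ \cx\ \xi B+q\,\xi'B_{\beta'},
\]
with independent terms. By \eqref{eq:laplace}, the last variable has Laplace transform
\[
\frac{1+q\theta}{1+\theta}\cdot\frac{1+q(1-\beta')\theta}{1+q\theta}=\frac{1+(1-\beta)\theta}{1+\theta},
\]
which is that of $\xi B_\beta$.

{\bf Part (2).} The product of \eqref{eq:serial} over $i$ telescopes to $1/(1+\theta)$, so (c) implies (a). By independence,
\begin{equation}\label{eq:second}
\E\Big(\sum_i\xi_ix_i\Big)^2=\E S^2+\sum_i\E x_i^2=1+2\Var S+\sum_ip_i^2 .
\end{equation}
Since $\E\xi^2=2$, (a) implies (b). That (b) implies (c) is proved in the Appendix.
\end{proof}

\noindent Remark 1. By conditioning, part (1) also holds when the hands are independent given a signal that all players observe.

\subsection{Interpretations of Theorem 1}

\noindent{1. \bf A bound on disagreement.} If the beliefs are common knowledge, then $S=1$. This is Lang's version of the agreement theorem of Aumann (1976). Without common knowledge, $\sum_{i\in A}x_i$ is still an unbiased forecast of the event $W\in A$. Theorem 1 gives the largest possible variance of this forecast. Write $p(A)=\sum_{i\in A}p_i$.

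\begin{corollary}\label{co:var}
In a game with independent beliefs, for every $A\subseteq N$,
\[
\Var\Big(\sum_{i\in A}x_i\Big)\le p(A)-\frac12p(A)^2-\frac12\sum_{i\in A}p_i^2 .
\]
Equality holds in a serial game in which the members of $A$ move first. In particular,
\[
\Var S\le\frac12\Big(1-\sum_ip_i^2\Big)\le\frac{n-1}{2n}.
\]
\end{corollary}

\begin{proof}
Take $C_i=[0,1]$ for $i\in A$ and $C_i=\emptyset$ otherwise, and compare second moments in \eqref{eq:main} as in \eqref{eq:second}. For equality, sum the serial variances $\Var x_i=p_iz_{i+1}$ over $A$.
\end{proof}

Since $1-\sum_ip_i^2=\sum_i\Var\one\{W=i\}$, independent players can explain at most half of the total variance of their own outcomes.

\medskip
\noindent{2. \bf A hierarchy of Border inequalities.} Let $h_k(a)=\sum_{i_1\le\dots\le i_k}a_{i_1}\cdots a_{i_k}$ be the complete homogeneous symmetric polynomial of degree $k$. For constants $a_i$ we have $\E(\sum_i\xi_ia_i)^k=k!\,h_k(a)$. Applying \eqref{eq:main} to powers and exponentials gives the following.

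\begin{corollary}\label{co:moments}
In a game with independent beliefs, for all $k\ge1$ and all Borel sets $C_i$,
\[
\E\,h_k\big(x_1\one\{x_1\in C_1\},\dots,x_n\one\{x_n\in C_n\}\big)\le\PP(x_i\in C_i\text{ for some }i).
\]
Moreover, for $0<\theta<1$,
\begin{equation}\label{eq:product}
\prod_{i\in N}\E\frac1{1-\theta x_i}\le\frac1{1-\theta}.
\end{equation}
\end{corollary}

The case $k=1$ is \eqref{eq:border}. Since the Border$^*$ inequalities characterize feasibility, an independent distribution that satisfies them satisfies every level of the hierarchy. In a serial game $\E h_k(x)=1$ for all $k$.

\medskip
\noindent{3. \bf A bookmaker's comparison.} Suppose that player $i$, whenever $x_i\in C_i$, buys a ticket that pays $\xi_i$ if she wins. She pays her own fair price $\xi_ix_i$. The left side of \eqref{eq:main} is the bookmaker's receipts, and the right side is his payout.

If the players shared their information, the receipts would be a conditional expectation of the payout, and \eqref{eq:main} would be Jensen's inequality. Theorem 1 says that the inequality survives when each ticket is priced on different, independent information. By Strassen (1965), the receipts are then distributed as a single observer's conditional expectation of a variable with the law of the payout.

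This is false for unit stakes, since the payout is constant when everyone buys. The exponential distribution is the least dispersed one that works.

\begin{prop}\label{pr:least}
Let $\eta\ge0$ have mean one, and let $\eta_1,\eta_2$ be independent copies of it, independent of the game. If $\eta_1x_1+\eta_2x_2\cx\eta$ in the two-player serial game with equal odds, then $\xi\cx\eta$.
\end{prop}

\subsection{Extremal games with given odds}

Now fix the odds and let the players carry different weights. A single game is then optimal for all convex objectives at once.

\begin{tm}\label{tm:weights}
Fix positive odds $p_1,\dots,p_n$ with sum one, and weights $w_1\ge\dots\ge w_n\ge0$. Every game with independent beliefs and odds $p$ satisfies
\[
\sum_{i\in N}w_i\xi_ix_i\ \cx\ \sum_{i\in N}w_i\xi_iz_iB_i ,
\]
where $z_iB_i$ are the beliefs in the serial game with odds $p$ and order $1,\dots,n$.
\end{tm}

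Serial games are monotone in each player's own hand. So the bounds of Theorems 1 and 2 remain attainable if one allows only auctions that are implementable in dominant strategies.

\section{The general model}

We return to arbitrary prize games. Several players may receive prizes at once, and a prize may depend on all hands. For example, let $f_i\ge0$ be bidder $i$'s payment in an auction with independent types. The pot is then the revenue, and $\sum_ix_i$ is the revenue when each bidder instead pays her interim expected payment.

Write $Q_Y$ for the nondecreasing quantile function of $Y$. Let $\Pi$ be a Poisson process on $(0,1)$ with intensity $du/u$, and attach an independent stake $\eta_u$ to each of its points. For a nondecreasing integrable function $c\ge0$ on $(0,1)$, define
\[
L_c=\sum_{u\in\Pi}\eta_u\,u\,c(u).
\]
The sum converges, and $\E L_c=\int_0^1c$. With unit stakes we write $D_c$ for $L_c$.

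\begin{tm}\label{tm:general}
Let the stakes be exponential or unit, and let $c\ge0$ be nondecreasing and integrable.

(1) Every prize game (with independent hands) whose pot has quantile function $c$ satisfies $T\cx L_c$.

(2) $L_c$ is the least upper bound in convex order over all such games with any number of players.

(3) With exponential stakes, if the pot takes at most $n$ values, the bound is attained with $n$ players.
\end{tm}

\noindent Remark 2. For an ordinary game $c\equiv1$, and $D_1=\sum_{u\in\Pi}u$ has the Dickman distribution (see Arratia, Barbour and Tavar\'e, 2003). Its variance is $1/2$, so by Corollary~\ref{co:var} no finite game attains the bound with unit stakes. The exponential stakes are what make the bound exact for each $n$.

\section{Beliefs about a common state}

Let $g$ be a common random quantity. Suppose that $n\ge2$ agents have independent information $\mathcal F_1,\dots,\mathcal F_n$, and put $X_i=\E[g\,|\,\mathcal F_i]$. The independence here is unconditional. These are the private private signals of He, Sandomirskiy and Tamuz (2021). We ask how large the highest estimate can be.

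\begin{tm}\label{tm:doob}
If $\mathcal F_1,\dots,\mathcal F_n$ are independent and $g\in L^2$, then
\[
\E\max_{i\in N}X_i^2\ \le\ \frac{\E g^2}{1-(1-1/n)^n}.
\]
For every $n$, equality holds for some independent $\mathcal F_i$ and some $g\neq0$. The best constant valid for all $n$ is therefore $e/(e-1)$.
\end{tm}

\begin{proof}
Put $\rho=1-1/n$, $\theta=1-\rho^n$ and $\mu=\E g$. Let $W$ be the first index that maximizes $X_i^2$, and let $x_i=\PP(W=i\,|\,\mathcal F_i)$. This is a game with independent beliefs, and $\E\max_iX_i^2=\sum_i\E[x_iX_i^2]$.

Let $b_i=\E(1-\theta x_i)^{-1}$. By the Cauchy--Schwarz inequality,
\[
\mu^2=(\E X_i)^2\le b_i\,\E[(1-\theta x_i)X_i^2],
\]
which rearranges to
\begin{equation}\label{eq:cs}
\theta\,\E[x_iX_i^2]\le\Var X_i+\mu^2(1-1/b_i).
\end{equation}
By \eqref{eq:product}, $\prod_ib_i\le\rho^{-n}$. The inequality of arithmetic and geometric means then gives $\sum_i1/b_i\ge n\rho=n-1$. Summing \eqref{eq:cs} over $i$, we get
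\[
\theta\,\E\max_iX_i^2\le\sum_i\Var X_i+\mu^2\le\E g^2 .
\]
The last step is Bessel's inequality. By independence, the variables $X_i-\mu$ are the projections of $g-\mu$ on mutually orthogonal subspaces.

For equality, take the serial game with $z_i=(1-\rho^{\,n+1-i})/\theta$, and let $\mathcal F_i=\sigma(B_i)$. By \eqref{eq:serial}, its beliefs satisfy $\E(1-\theta x_i)^{-1}=1/\rho$. Define
\[
X_i=\frac{\rho}{1-\theta x_i},\qquad g=1+\sum_i(X_i-1).
\]
Then $\E X_i=1$ and $\E[g\,|\,\mathcal F_i]=X_i$. Also $\E[(1-\theta x_i)X_i^2]=\rho$, so $\theta\,\E[x_iX_i^2]=\Var X_i+1/n$. With $W$ the winner of the serial game,
\[
\theta\,\E\max_iX_i^2\ge\theta\,\E X_W^2=\sum_i\Var X_i+1=\E g^2 . \qedhere
\]
\end{proof}

When the number of agents is unrestricted, Theorem~\ref{tm:general} gives a sharp bound for each distribution of the state. Let $M=\max_iX_i$.

\begin{tm}\label{tm:rearr}
Let $1<r<\infty$ and $1/r+1/r'=1$. Let $g\in L^r$, and let $c\ge0$ be a nondecreasing function in $L^{r'}(0,1)$. If $\mathcal F_1,\dots,\mathcal F_n$ are independent, then
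\begin{equation}\label{eq:rearr}
\int_0^1Q_M\,c\ \le\ \int_0^1Q_g\,Q_{D_c}.
\end{equation}
For given $c$ and a given distribution of $g$, the right side is the supremum of the left side over all $n$ and all independent signals. The best constant $K_r$, uniform in $n$, in $\|\max_i|X_i|\|_r\le K_r\|g\|_r$ is
\[
K_r=\sup_c\ \|D_c\|_{r'}\big/\|c\|_{r'},
\]
where $c$ ranges over the nonzero functions as above.
\end{tm}

Theorem~\ref{tm:doob} gives $K_2^2=e/(e-1)$. We do not have a closed form for other $r$.

\section{Correlated beliefs}

Independence cannot be dropped from Theorem 1. Without it, the variance of $S$ can grow linearly in $n$. The extremal games come from the daisy construction of Dubins and Pitman (1980). We also use their inequality: for an event $A$ of probability $\varepsilon$ and any $n$ $\sigma$-algebras,
\begin{equation}\label{eq:DP}
\E\max_i\PP(A\,|\,\mathcal F_i)\le\varepsilon\,\psi(\varepsilon),\qquad\text{where }\psi(\varepsilon)=\frac{n-\varepsilon}{1+(n-2)\varepsilon}.
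\end{equation}
The function $\psi$ is decreasing on $[0,n]$ and is its own inverse.

\begin{prop}
In every game with $n$ players and arbitrarily correlated hands,
\[
\Var S\le\frac{n-1}4\qquad\text{and}\qquad\PP(S\ge\lambda)\le\frac{n-\lambda}{1+(n-2)\lambda}\quad(1<\lambda<n).
\]
Each bound is attained.
\end{prop}

\begin{proof}
Put $d_i=x_i-S/n$. Since $\sum_id_i=0$, we have $\sum_id_i^2\ge\frac n{n-1}d_W^2$. Expanding gives
\[
(S-1)^2+n\sum_i\Big(x_i-\frac1n\Big)\big(\one\{W=i\}-x_i\big)=n\Big(d_W-\sum_id_i^2\Big)\le\frac{n-1}4 .
\]
Each term of the sum on the left has mean zero, which proves the first bound.

For the second, let $A=\{S\ge\lambda\}$ have probability $\varepsilon>0$. By \eqref{eq:DP},
\[
\lambda\varepsilon\le\E[S\one_A]=\sum_i\E\big[\one\{W=i\}\,\PP(A\,|\,t_i)\big]\le\varepsilon\,\psi(\varepsilon).
\]
Hence $\varepsilon\le\psi(\lambda)$.

To attain the bounds, let player 1 win with probability $\varepsilon$ and let the others be equally likely to win. Player 1 learns whether $W=1$, and each $j\ge2$ learns whether $W\in\{1,j\}$. Then $S=\psi(\varepsilon)$ on $\{W=1\}$, so $\varepsilon=\psi(\lambda)$ attains the tail bound. For $\varepsilon=1/n$, the sum $S$ equals $(n+1)/2$ with probability $1/n$, and $1/2$ otherwise. Its variance is $(n-1)/4$.
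\end{proof}

In the last game, $\E(\sum_i\xi_ix_i)^2=1+\frac{n-1}4+\frac{n+1}{2n}$. This exceeds $2$ for every $n\ge3$, so \eqref{eq:intro} fails.

\section{Relation to Literature}

The model, the Border$^*$ inequalities and their readings in terms of agreement and betting are due to Lang (2023), who builds on Border (1991, 2007) and Che, Kim and Mierendorff (2013). Hart and Reny (2015) and Kleiner, Moldovanu and Strack (2021) express the symmetric Border condition as a majorization of one bidder's interim allocation. Andreyanov, Krikasov and Suzdaltsev (2026) treat asymmetric independent bidders. They reduce feasibility to a test along one curve, describe the extreme points, and optimize objectives that are additive across bidders. Our objectives are convex functions of a sum, so they are not additive. That linear objectives are maximized by priority rules is standard in this literature, and Lemma~\ref{lm:reduce} adapts this fact to a fixed distribution of the pot. The new step is Lemma~\ref{lm:peel}.

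Feasible beliefs about a common event are studied by Arieli, Babichenko, Sandomirskiy and Tamuz (2021) and, under independence, by He, Sandomirskiy and Tamuz (2021). Burdzy and Pitman (2020) review the extremal problems. For nested information, the sharp maximal inequalities are those of Doob and of Blackwell and Dubins (1963). For unrestricted information, Dubins and Pitman (1980) proved \eqref{eq:DP}. Cichomski and Os\c{e}kowski (2022) found the best Doob constant for a union of $k$ filtrations, which is $(1+\sqrt k)^2$ for second moments. Theorems~\ref{tm:doob} and~\ref{tm:rearr} are counterparts of these results for independent information, where orthogonality alone gives the constant $2$ for second moments. The number $1-(1-1/n)^n$ is familiar from the correlation gap in auction theory (Yan, 2011).

The closest recent result that we know is due to Viakhirev, Borodin and Mkrtchian (2026). For independent centered $Z_1,\dots,Z_{n-1}$, they prove the sharp bound
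\[
\E\max(0,Z_1,\dots,Z_{n-1})\le\Big(\frac{n-1}{2n}\sum_i\Var Z_i\Big)^{1/2}.
\]
This is a dual form of the last bound in Corollary~\ref{co:var}, and we claim no novelty for the constant $(n-1)/(2n)$. Theorem 1 controls every convex function, allows testing sets, and is attained for all odds.

Several ingredients are classical. The identity in distribution $\xi=\xi'B+q\xi_1$, with $B$ Bernoulli of mean $1-q$, underlies the exponential autoregression of Gaver and Lewis (1980). Spreading a variable to two points is the usual device in prophet inequalities (Hill and Kertz, 1981). The proof of Proposition~\ref{pr:least} iterates a smoothing transformation, as in Durrett and Liggett (1983).

\appendix
\section{Appendix}

\subsection{Proof that (b) implies (c) in Theorem 1}

For vectors $a,b$ of square-integrable variables, define
\[
\langle a,b\rangle=\sum_i\big(\E[a_ib_i]-\tfrac12\E a_i\,\E b_i\big).
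\]
This is an inner product, because $\langle a,a\rangle\ge\frac12\sum_i\E a_i^2$. Condition (b) says that $\langle x,x\rangle=\frac12$.

Give player $i$ the score $R_i=(x_i-p_i/2,\ i)$. Compare scores lexicographically, so that different players never tie. Let $V$ be the player with the highest score, and let $y_i=\PP(V=i\,|\,x_i)$. By independence $y_i=G_i(R_i)$, where $G_i(s)=\PP(R_j<s\text{ for all }j\ne i)$ is nondecreasing. We have
\begin{equation}\label{eq:xy}
\langle x,x\rangle=\E[x_W-p_W/2]\le\E[x_V-p_V/2]=\langle x,y\rangle .
\end{equation}

Let primes denote an independent copy of all these variables. Then
\[
\sum_i\E y_i^2=\PP(R_j'<R_V\text{ for all }j\ne V).
\]
The part of this event where $V'\ne V$ is $\{V'\ne V,\ R'_{V'}<R_V\}$. By symmetry it has probability $\frac12\big(1-\sum_i(\E y_i)^2\big)$. The part where $V'=V=i$ has probability
\[
\E[y_i\min(y_i,y_i')]=(\E y_i)^2-\E[y_i(y_i'-y_i)^+].
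\]
Adding the parts gives $\langle y,y\rangle=\frac12-\sum_i\E[y_i(y_i'-y_i)^+]$. Together with \eqref{eq:xy}, this yields
\[
0\le\langle x-y,x-y\rangle\le\langle y,y\rangle-\langle x,x\rangle=-\sum_i\E[y_i(y_i'-y_i)^+].
\]
Hence $x=y$, and $x_i'\le x_i$ almost surely on $\{x_i>0\}$. By symmetry, $x_i=x_i'$ almost surely when both are positive. So for each player with $p_i>0$ we have $x_i=z_iB_i$, for a constant $z_i>0$ and independent Bernoulli variables $B_i$. The other players have $x_i=0$.

Since $x=y$, we have $x_V>0$ almost surely. Label the players with $p_i>0$ as $1,\dots,m$, in decreasing order of the score they have when $B_i=1$. Then $V$ is the first player with $B_i=1$. Therefore
\[
z_i=\PP(V=i\,|\,B_i=1)=\PP(B_1=\dots=B_{i-1}=0)=p_i+\dots+p_m ,
\]
and $\E B_i=p_i/z_i$. These are the beliefs of a serial game. \qed

\subsection{Proof of Proposition 1}

In this game $x_1=B$ is a fair coin and $x_2=1/2$. Let $\Gamma$ send the distribution of $\eta$ to that of $B\eta_1+\eta_2/2$. The map $\Gamma$ preserves the convex order, so the hypothesis gives $\Gamma^k\eta\cx\eta$ for all $k$. By Theorem 1, $\Gamma$ fixes the standard exponential distribution.

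Expanding the iteration, $\Gamma^k\eta$ is the distribution of $\sum_{j=1}^{2^k}\omega_j\eta_j$. Here the $\eta_j$ are independent copies of $\eta$. The random weights $\omega_j\ge0$ are independent of them and satisfy
\[
\E\sum_j\omega_j=1,\qquad\E\sum_j\omega_j^2=(3/4)^k .
\]
With the same weights, $\sum_j\omega_j\xi_j$ is standard exponential. Given $\varepsilon>0$, write the centered variable $\eta_j-\xi_j$ as a centered variable bounded by some constant $K$, plus a variable of $L^1$ norm at most $\varepsilon$. Then
\[
\E\Big|\sum_j\omega_j(\eta_j-\xi_j)\Big|\le K(3/4)^{k/2}+\varepsilon .
\]
Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\E\varphi(\xi)\le\E\varphi(\eta)$ for every Lipschitz convex $\varphi$. \qed

\subsection{Proofs of Theorems 2 and 3}

For $0\le a<b\le1$, let $Z_{a,b}=\sum_{u\in\Pi\cap(a,b]}\eta_uu$. This variable has mean $b-a$ and vanishes with probability $a/b$. With exponential stakes, the Laplace functional of the Poisson process gives
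\begin{equation}\label{eq:block}
\E e^{-\theta Z_{a,b}}=\exp\Big(-\int_a^b\frac{\theta\,du}{1+\theta u}\Big)=\frac{1+\theta a}{1+\theta b}\qquad(\theta\ge0).
\end{equation}
For $0\le q<1$ and $B$ Bernoulli with mean $1-q$, we have
\begin{equation}\label{eq:BZ}
\eta B\cx Z_{q,1}.
\end{equation}
With exponential stakes, the two sides have the same distribution by \eqref{eq:laplace} and \eqref{eq:block}. With unit stakes, take $B=\one\{Z_{q,1}>0\}$ and note that $\E[Z_{q,1}\,|\,B]=B$.

\begin{proof}[Proof of Theorem 3]
{\bf Part (1).} First consider a ranked game, and use induction on the number of hands. Let the top hand have prize $v$ and probability $1-q$, so that $c=v$ on $(q,1)$. If $q=0$, then $T$ is distributed as $v\eta$ and $L_c=vZ_{0,1}$, so \eqref{eq:BZ} applies.

If $q>0$, the pot of the conditioned game has quantile function $c_q(u)=c(qu)$. Lemma~\ref{lm:peel}, \eqref{eq:BZ} and the induction hypothesis give
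\[
T\ \cx\ vZ_{q,1}+qL_{c_q},
\]
with independent terms. The points of $\Pi$ below $q$ are independent of those above $q$. After division by $q$, they form a copy of $\Pi$. So the right side is distributed as $L_c$.

By Lemma~\ref{lm:reduce}, the bound holds for every prize game whose pot takes finitely many values. For a general pot, put $F_m=\min(m,2^{-m}\lfloor2^mF\rfloor)$ and use the prizes $f_iF_m/F$, with $0/0=0$. Let $T_m$ be their total price and $c_m=Q_{F_m}$. Then
\[
\E|T-T_m|=\E|L_c-L_{c_m}|=\E(F-F_m)\to0,
\]
so the bound passes to the limit.

{\bf Parts (2) and (3).} Fix $1=z_1>\dots>z_{m+1}=0$, and put $I_i=(z_{i+1},z_i]$ and $p_i=z_i-z_{i+1}$. Let player $i$'s hand be $B_i=\one\{\Pi\cap I_i\ne\emptyset\}$. These hands are independent, with means $p_i/z_i$. The largest point $U$ of $\Pi$ is uniform on $(0,1)$. Award the prizes
\[
f_i=c(U)\one\{U\in I_i\}.
\]
The pot $c(U)$ has quantile function $c$. Since $f_i=0$ when $B_i=0$, we have $x_i=\bar c_iz_iB_i$, where $\bar c_i$ is the average of $c$ on $I_i$.

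With exponential stakes, \eqref{eq:serial} and \eqref{eq:block} show that $T$ is distributed as $L_{\bar c}$, where $\bar c=\bar c_i$ on $I_i$. If the pot takes at most $n$ values, we can choose $n$ intervals so that $\bar c=c$ almost everywhere. This proves (3). In general $\E|L_{\bar c}-L_c|\le\int_0^1|\bar c-c|$, which tends to zero along the dyadic partitions.

With unit stakes, $\sum_{u\in\Pi\cap I_i}uc(u)$ has the same mean as $f_i$, and it also vanishes when $B_i=0$. By independence of the intervals,
\begin{equation}\label{eq:condexp}
\sum_ix_i=\E[D_c\,|\,B_1,\dots,B_m].
\end{equation}
Along the dyadic partitions these $\sigma$-algebras increase and generate $\Pi$. So $T\to D_c$ in $L^1$ by martingale convergence.

In both cases, any upper bound in convex order for all these games is an upper bound for $L_c$. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem 2]
Apply Theorem~\ref{tm:general} with the hands $x_i$ and the prizes $f_i=w_i\one\{W=i\}$. The quantile function of the pot $w_W$ equals $w_i$ on $(z_{i+1},z_i)$. Hence $L_c=\sum_iw_iZ_{z_{i+1},z_i}$. By \eqref{eq:serial} and \eqref{eq:block}, this is distributed as $\sum_iw_i\xi_iz_iB_i$.
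\end{proof}

\subsection{Proof of Theorem 5}

The variable $D_c$ is in $L^{r'}$. Indeed, it is a nonnegative Poisson sum with finite mean, and $\int_0^1(uc(u))^{r'}\,du/u<\infty$. For any prizes $f_i\in L^{r'}$, with $x_i=\E[f_i\,|\,\mathcal F_i]$ and $T=\sum_ix_i$,
\begin{equation}\label{eq:dual}
\sum_i\E[f_iX_i]=\sum_i\E[x_iX_i]=\E[gT].
\end{equation}

{\bf The inequality.} After enlarging the space, choose a uniform variable $U$ with $M=Q_M(U)$. Give the prize $c(U)$ to the first agent with $X_i=M$. By \eqref{eq:dual} and the rearrangement inequality,
\[
\int_0^1Q_M\,c=\E[gT]\le\int_0^1Q_g\,Q_T .
\]
Theorem~\ref{tm:general} gives $T\cx D_c$. Equivalently, $\int_s^1Q_T\le\int_s^1Q_{D_c}$ for all $s$, with equality at $s=0$. Since $Q_g$ is nondecreasing, it follows that $\int_0^1Q_gQ_T\le\int_0^1Q_gQ_{D_c}$. This proves \eqref{eq:rearr}.

{\bf Sharpness.} Take the games in \eqref{eq:condexp} along the dyadic partitions, with $\mathcal F_i=\sigma(B_i)$ and pot $F$. Then $T\to D_c$ in $L^{r'}$. In each game, use additional randomness to choose $g$ with the required distribution and comonotone with $T$. By \eqref{eq:dual},
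\[
\int_0^1Q_M\,c\ \ge\ \E[MF]\ \ge\ \sum_i\E[f_iX_i]=\int_0^1Q_g\,Q_T\ \longrightarrow\ \int_0^1Q_g\,Q_{D_c}.
\]

{\bf The constant.} Since $|X_i|\le\E[\,|g|\,|\,\mathcal F_i]$, we may assume $g\ge0$. Then $\|M\|_r$ is the supremum of $\int_0^1Q_Mc$ over nondecreasing $c\ge0$ with $\|c\|_{r'}=1$. Likewise, $\|D_c\|_{r'}$ is the supremum of $\int_0^1Q_gQ_{D_c}$ over $g\ge0$ with $\|g\|_r=1$. Taking both suprema in the sharp inequality \eqref{eq:rearr} gives the formula for $K_r$. \qed

\begin{thebibliography}{99}

\bibitem{AKS} P.~Andreyanov, I.~Krasikov, and A.~Suzdaltsev. Reduced forms: Feasibility, extremality, optimality. arXiv:2602.17812, 2026.

\bibitem{ABST} I.~Arieli, Y.~Babichenko, F.~Sandomirskiy, and O.~Tamuz. Feasible joint posterior beliefs. \emph{Journal of Political Economy}, 129(9), 2021.

\bibitem{ABT} R.~Arratia, A.~D. Barbour, and S.~Tavar\'e. \emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}. European Mathematical Society, 2003.

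\bibitem{Au} R.~Aumann. Agreeing to disagree. \emph{Annals of Statistics}, 4:1236--1239, 1976.

\bibitem{BD} D.~Blackwell and L.~E. Dubins. A converse to the dominated convergence theorem. \emph{Illinois Journal of Mathematics}, 7:508--514, 1963.

\bibitem{B91} K.~Border. Implementation of reduced form auctions: A geometric approach. \emph{Econometrica}, 59:1175--1187, 1991.

\bibitem{B07} K.~Border. Reduced form auctions revisited. \emph{Economic Theory}, 31:167--181, 2007.

\bibitem{BP} K.~Burdzy and J.~Pitman. Bounds on the probability of radically different opinions. \emph{Electronic Communications in Probability}, 25, 2020.

\bibitem{CKM} Y.-K. Che, J.~Kim, and K.~Mierendorff. Generalized reduced-form auctions: A network-flow approach. \emph{Econometrica}, 81:2487--2520, 2013.

\bibitem{CO} S.~Cichomski and A.~Os\c{e}kowski. Doob's estimate for coherent random variables and maximal operators on trees. arXiv:2211.02434, 2022.

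\bibitem{DP} L.~E. Dubins and J.~Pitman. A maximal inequality for skew fields. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 52:219--227, 1980.

\bibitem{DL} R.~Durrett and T.~M. Liggett. Fixed points of the smoothing transformation. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 64:275--301, 1983.

\bibitem{GL} D.~P. Gaver and P.~A.~W. Lewis. First-order autoregressive gamma sequences and point processes. \emph{Advances in Applied Probability}, 12:727--745, 1980.

\bibitem{HR} S.~Hart and P.~Reny. Implementation of reduced form mechanisms: A simple approach and a new characterization. \emph{Economic Theory Bulletin}, 3:1--8, 2015.

\bibitem{HST} K.~He, F.~Sandomirskiy, and O.~Tamuz. Private private information. arXiv:2112.14356, 2021.

\bibitem{HK} T.~P. Hill and R.~P. Kertz. Ratio comparisons of supremum and stop rule expectations. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56:283--285, 1981.

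\bibitem{KMS} A.~Kleiner, B.~Moldovanu, and P.~Strack. Extreme points and majorization: Economic applications. \emph{Econometrica}, 89:1557--1593, 2021.

\bibitem{La} X.~Lang. A belief-based characterization of reduced-form auctions. arXiv:2307.04070, 2023.

\bibitem{SS} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem{St} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439, 1965.

\bibitem{VBM} I.~Viakhirev, K.~Borodin, and G.~Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.

\bibitem{Ya} Q.~Yan. Mechanism design via correlation gap. In \emph{Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms}, 2011.

\end{thebibliography}
\end{document}
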